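# How little one objective can gain in biobjective affine scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a biobjective linear program with $n$ variables and a method that starts at the analytic center, moves to an efficient point of a Dikin ellipsoid of fixed radius $\alpha\le 1$, and never worsens either objective. The min-max algorithm of Menezes and Maculan is such a method. We construct bounded nondegenerate problems in which one feasible point gives the second objective all of its possible gain and gives the first at least a fraction $1-1/n$ of its own. Yet every such method gives the second objective only a fraction $O(\ln^{11}n/n)$. For $\alpha\le(2\ln n)^{-5}$ the bound becomes $O(\ln^2 n\,\ln\ln n/n)$, and we prove that this is optimal up to a factor $O(\ln\ln n)$.

**Keywords:** biobjective linear programming; affine scaling algorithm; compromise solution; worst-case analysis.

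**Mathematics Subject Classification (MSC):** 90C29, 90C05, 90C51.

## 1 Introduction

Interior methods for multiobjective linear programming, such as that of Arbel & Oren [2], look for a single efficient solution that suits the decision maker. Menezes & Maculan [11] do this for two objectives. Their master algorithm repeatedly solves the problem over Dikin's ellipsoid [6]. Among the efficient points of the ellipsoid they select the one given by the min-max direction, which is the steepest common descent direction of [7] in the scaled space. Their convergence theorem states that the limit is efficient, but it does not say how the gain is divided between the objectives.

We ask whether this result can be strengthened to a guarantee for each objective, perhaps with a better selection rule. The min-max direction is known to depend on the units of the objectives, and unit-free rules have been proposed; see Navon et al. [12]. One might also hope to steer the method by changing the weights along the way. For certain planning procedures in economics, Champsaur [4] showed that a suitable choice of parameters reaches any efficient outcome that improves on the initial one. On the other hand, Mahapatra & Rajan [9] allow ascent steps in order to reach a prescribed trade-off. For affine scaling, the only estimate we know is the fraction $\alpha/n$ of the best common gain that the first step secures, which follows from Sonnevend's ellipsoidal approximation [13].

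We show that, in the worst case, all later steps together cannot bring this fraction above $1/n$ by more than a polylogarithmic factor. No choice of units or weights helps, even when the objectives hardly conflict.

More precisely, suppose the minimizer of the second objective costs the first at most a fraction $\eta\le1/2$ of its possible gain, and put $L=\ln(n/\eta)$. For each radius $\alpha\le1$, Theorem 4.4 gives such a problem, satisfying all hypotheses of [11], on which every descent implementation of the master algorithm from the analytic center gives the second objective a fraction
$$O\big((L^2\ln L+\alpha^2L^{11})/n\big)$$
of its possible gain. Conversely, on the regular problems defined below, the min-max rule in suitable units secures $\min\{L,1/\alpha,\sqrt n\}^2/(800n)$ (Theorem 3.3). The bounds agree up to $O(\ln L)$ when $\alpha\le L^{-5}$ and $L\le\sqrt n$.

Two devices in the proof have precedents. Reciprocal coordinates were used for continuous trajectories by Bayer & Lagarias [3] and Adler & Monteiro [1]. Our repetition of columns is akin to the repetition of constraints in Deza et al. [5]. We do not use the convergence theorem of [11].

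Section 2 states the problem and the hypotheses. Section 3 describes the algorithms and proves the guarantee. Section 4 contains the construction, section 5 a small instance, and section 6 some final remarks.

## 2 The problem

We study
$$
(P)\qquad\begin{array}{ll}\text{minimize}& z_c=c^Tx\\ \text{minimize}& z_d=d^Tx\\ \text{subject to}& Ax=b,\quad x\ge0,\end{array}
$$
where $A\in\mathbb R^{m\times n}$ has rank $m$, $0<m<n$ and $n\ge3$. The feasible set is $X$. We write $e$ for the vector of ones and $1/x$ for the vector of reciprocals of $x>0$. We call $(P)$ *regular* if:

(R1) $X$ is bounded and contains a positive point;

(R2) $c$ and $d$ are linearly independent modulo the row space of $A$;

(R3) both single-objective problems are primal and dual nondegenerate, so that each has a unique optimal solution.

The starting point $x^0$ is always the analytic center of $X$, that is, the positive feasible point for which $1/x^0$ lies in the row space of $A$. A regular problem with this starting point satisfies hypotheses (H1)–(H6) of [11].

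The *gain* and the *share* of the first objective at $x\in X$ are
$$g_c(x)=c^T(x^0-x),\qquad G_c(x)=g_c(x)/\max_X g_c .$$
We define $g_d$ and $G_d$ in the same way. Shares do not depend on units. We say that $(P)$ has *conflict at most $\eta$* if every minimizer of $z_d$ has $G_c\ge1-\eta$.

## 3 The algorithm and its guarantee

Fix $\alpha\in(0,1]$. For a positive feasible $x^k$ and $X_k=\operatorname{diag}(x^k)$, consider the subproblem
$$(P_k)\qquad\text{minimize }(c^Tx,\ d^Tx)\quad\text{subject to }Ax=b,\quad \|X_k^{-1}(x-x^k)\|\le\alpha .$$

**Definition 3.1** *A descent run of radius $\alpha$ is a sequence $x^0,x^1,\dots$, continued as long as $x^k>0$, in which $x^{k+1}$ is an efficient solution of $(P_k)$ with $c^Tx^{k+1}\le c^Tx^k$ and $d^Tx^{k+1}\le d^Tx^k$.*

The selection may use complete knowledge of the problem. Multiplying $c$ and $d$ by positive constants does not change the set of descent runs.

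Let $c_p,d_p$ be the projections of $X_kc,X_kd$ onto the null space of $AX_k$. By convexity, an efficient solution of $(P_k)$ minimizes $(tc+(1-t)d)^Tx$ for some $t\in[0,1]$. Under (R2), the vector $\bar v=tc_p+(1-t)d_p$ is nonzero, and the unique minimizer is
$$x^{k+1}=X_k(e-w^k),\qquad w^k=\alpha\,\bar v/\|\bar v\|. \tag{1}$$

The *min-max run* chooses the $t$ that minimizes $\|\bar v\|$. Then $c_p^T\bar v\ge\|\bar v\|^2$ and $d_p^T\bar v\ge\|\bar v\|^2$, so both objectives decrease by at least $\alpha\|\bar v\|$. It is therefore a descent run. For $\alpha=1$ it is Algorithm 3.8 of [11] without the stopping test.

**Lemma 3.2** *Let $(x^k)$ be the min-max run on a regular problem. Suppose that $\kappa\in(0,1]$, $\Gamma>0$ and $x^*\in X$ satisfy*
$$g(x^*)-(1-\kappa)g(x^k)\ge\Gamma\qquad\text{for } g\in\{g_c,g_d\}\text{ and all }k .$$
*Put $\ell=\min\{\ln(n/\kappa),1/\alpha,\sqrt n\}$. Then both gains are at least $\alpha\Gamma/n$ at $x^1$, and both are at least $\Gamma\ell^2/(100n)$ at some iterate.*

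**Proof** Rescale the variables so that $x^0=e$. Then $e^Tx=n$ on $X$. Let $\gamma_k=\alpha\|\bar v\|$ be the guaranteed decrease at step $k$.

The vector $z=x^*-(1-\kappa)x^k-\kappa e$ satisfies $Az=0$, $c^Tz\le-\Gamma$ and $d^Tz\le-\Gamma$. Hence $\bar v^TX_k^{-1}z\le-\Gamma$, which reads
$$\frac{\alpha^2\Gamma}{\gamma_k}\le-\sum_jw_j^k\frac{x_j^*}{x_j^k}+(1-\kappa)\sum_jw_j^k+\kappa\sum_j\frac{w_j^k}{x_j^k}. \tag{2}$$
For $k=0$ the last two sums vanish and $\|x^*\|\le n$, so $\gamma_0\ge\alpha\Gamma/n$. If $\alpha>1/4$, then $\ell<4$ and both assertions follow.

Let $\alpha\le1/4$ and $T=\lceil\ell/(4\alpha)\rceil$. Since $x_j^k\ge(1-\alpha)^k$, the last two terms of (2) total at most $\varepsilon_k=\alpha\sqrt n\,(1+\kappa(1-\alpha)^{-k})$. Also $(1-\alpha)^{-(T-1)}\le\exp(\ell/2)\le\sqrt{n/\kappa}$. Thus
$$\sum_{k<T}\varepsilon_k\le\alpha T\sqrt n+\kappa\sqrt n\,(1-\alpha)^{-(T-1)}\le2n .$$

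Put $\Psi_k=\sum_jx_j^*/x_j^k\ge0$, so that $\Psi_0=n$. For $|w|\le\alpha$ we have $1/(1-w)\le1+w+2\alpha^2$. By (2),
$$\Psi_{k+1}\le(1+2\alpha^2)\Psi_k+\varepsilon_k-\alpha^2\Gamma/\gamma_k .$$
Divide by $(1+2\alpha^2)^{k+1}$ and sum over $k<T$. Since $(1+2\alpha^2)^T\le\exp(5/8)<2$, we get $\sum_{k<T}\alpha^2\Gamma/\gamma_k\le6n$. The Cauchy–Schwarz inequality now gives
$$\sum_{k<T}\gamma_k\ge\frac{T^2\alpha^2\Gamma}{6n}\ge\frac{\Gamma\ell^2}{96n}.\qquad\blacksquare$$

**Theorem 3.3** *Let $(P)$ be regular with conflict at most $\eta\in(0,1/2]$, and let $L=\ln(n/\eta)$. After $c$ and $d$ are multiplied by suitable positive constants, the min-max run of radius $\alpha$ has an iterate with*
$$G_d(x^k)\ge\frac{\min\{L,1/\alpha,\sqrt n\}^2}{800\,n}.$$

**Proof** Choose the units so that $g_c=G_c/(2\eta)$ and $g_d=G_d$. We may assume $G_d(x^k)\le1/2$ for all $k$. Then Lemma 3.2 applies with $\kappa=2\eta$, $\Gamma=1/2$ and $x^*$ the minimizer of $z_d$. Finally, $\ln(n/\kappa)\ge L/2$. ∎

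## 4 The worst case

The idea is to make the first objective act as a ratchet. That objective is essentially one variable $y$. As weight accumulates on the second objective, $M$ switches turn on and off in succession. A switch that is on pushes $y$ upward, and to prevent an increase the run must put weight on the first objective. When the switch turns off, this weight remains and drives $y$ down. After $M$ rounds the first objective is so small that it leaves no room for a variable $u$, which carries almost all the possible gain of the second. The switches act on $y$ through a binary tree, so that each round costs only a logarithmic amount.

### 4.1 The switches

Let $D\ge5$ be an integer, and put
$$M=2^D,\qquad\Lambda=150D,\qquad H=2500D,\qquad K=8HM^2 .$$
Take a complete binary tree of depth $D$, with root $o$ and leaves $1,\dots,M$ from left to right. Let $i(v)$ be the first leaf under node $v$, and let $\operatorname{par}(v)$ be the parent of $v$.

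Leaf $i$ carries a *switch*, which consists of three variables $\sigma_{i,-1},\sigma_{i,0},\sigma_{i,1}$ with sum 1. The *height* of the leaf is $Y_i=2^{-i}(2\sigma_{i,0}-1)$. Every internal node $v$ has a free height $Y_v$. Let $\xi\in\mathbb R^{6M-2}$ list the following quantities:

- the variables $\sigma_{i,j}$;
- the gaps $Y_{\operatorname{par}(v)}-Y_v$, for $v\ne o$;
- the caps $2^{-i(v)}-Y_v$, for internal $v$, including the root;
- the root height $y=Y_o$.

These vectors form an affine space $\{\xi:B\xi=b'\}$, where we take $B$ of full row rank. Let $Q$ be its nonnegative part. On $Q$ every node satisfies $Y_v\le y$ and $Y_v\le2^{-i(v)}$.

The set $Q$ is bounded. It contains a positive point: take all $\sigma_{i,j}=1/3$ and small positive internal heights that increase toward the root. It also contains the points $\xi^+$ and $\xi^-$ with all internal heights zero and with all $\sigma_{i,1}=1$, respectively all $\sigma_{i,-1}=1$.

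Define vectors $h$ and $r$ by
$$h^T\xi=\Lambda y+H\sum_{i,j}\big(j^2+2j(2i-1)\big)\sigma_{i,j},\qquad r^T\xi=8HM\sum_{i,j}j\,\sigma_{i,j}.$$
Then $|h^T\xi|\le K$ and $|r^T\xi|\le K$ on $Q$, and $r^T\xi^\pm=\pm K$.

Let $e_y$ be the unit vector of the coordinate $y$. Call a positive $\xi\in Q$ *$(a,\tau)$-central* if there is a vector $s$ with $0<\xi_js_j\le2$ for all coordinates, such that $s-(h+ae_y-\tau r)$ lies in the row space of $B$.

**Lemma 4.1** *Let $\xi$ be $(a,\tau)$-central, and put $\theta=4M\tau$.*

*(a) If $1\le i\le M$, $|\theta-(2i-1)|\le1/4$ and $y\le2^{-i-1}$, then $\Lambda+a\ge2\Lambda\,2^i$.*

*(b) If $0\le i\le M$, $|\theta-2i|\le1/4$ and $\Lambda+a\ge\Lambda\,2^i$, then $y\le2^{-i-3}$.*

**Proof** Denote the entries of $s$ at the switches, the gaps, the caps and $y$ by $s_{i,j}$, $F_v$, $C_v$ and $s_y$. Put $F_o=\Lambda+a-s_y$.

The vectors $s$ and $h+ae_y-\tau r$ have the same inner product with every direction parallel to $Q$. Varying the height of an internal node $v$ with children $v',v''$ gives
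$$F_v=F_{v'}+F_{v''}-C_v. \tag{3}$$
Moving mass from $\sigma_{l,0}$ to $\sigma_{l,j}$, for $j=\pm1$, gives
$$s_{l,j}-s_{l,0}+2^{1-l}F_l=H\big(1-2j(\theta-2l+1)\big). \tag{4}$$

(a) For $l=i$ the right side of (4) is at least $H/2$. Suppose that $F_i\le H2^i/8$. Then $s_{i,\pm1}\ge H/4$, so $\sigma_{i,\pm1}\le8/H$ and $\sigma_{i,0}>3/4$. This gives $Y_i>2^{-i-1}\ge y$, which is impossible. Hence $F_i>H2^i/8$.

Each of the $D$ ancestors of leaf $i$ has cap at least $2^{-i}-y\ge2^{-i-1}$, and therefore $C_v\le4\cdot2^i$. By (3),
$$\Lambda+a>F_o\ge(H/8-4D)2^i\ge2\Lambda\,2^i .$$

(b) Every leaf $l$ has $|\theta-2l+1|\ge3/4$. Taking $j$ in (4) to be the sign of $\theta-2l+1$ gives $s_{l,0}\ge H/2$. So $\sigma_{l,0}\le1/4$ and $Y_l\le-2^{-l-1}$.

Suppose that $y>2^{-i-3}$. Then $s_y<16\cdot2^i$, and so $F_o>0$. Send a flow of size $F_o$ down from the root, splitting it at each node in proportion to $F_{v'}$ and $F_{v''}$. By (3), the amount $\varphi_v$ that reaches $v$ is at most $F_v$.

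Consider the leaves $l\le i+3$ together with the set $V$ of roots of the maximal subtrees whose leaves all exceed $i+3$. The flows at these nodes add up to $F_o$. For every $v\ne o$, the product of $\varphi_v$ and the gap at $v$ is at most 2. Summing along the path to a leaf $l$ gives $\varphi_l(y-Y_l)\le2D$, so
$$\sum_{l\le i+3}\varphi_l\le\sum_{l\le i+3}D\,2^{l+2}\le64D\,2^i .$$

Each node of $V$ is a sibling of a node on the path to leaf $i+3$. The paths to $V$ thus contain at most $2D$ gaps altogether, and $\sum_{v\in V}\varphi_v(y-Y_v)\le4D$. For $v\in V$ we have $Y_v\le2^{-i-4}$, so $y-Y_v\ge2^{-i-4}$. Hence $\sum_{v\in V}\varphi_v\le64D\,2^i$.

Altogether, $\Lambda+a=F_o+s_y<(128D+16)2^i<\Lambda\,2^i$, a contradiction. ∎

Let $\xi^0$ minimize $h^T\xi-\sum_j\ln\xi_j$ over the positive points of $Q$. It is $(0,0)$-central with $s=1/\xi^0$. Part (b) with $i=0$ gives $y^0\le1/8$. Then (3) at the root gives $1/y^0\le\Lambda+C_o\le\Lambda+3$. Thus
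$$1/(2\Lambda)\le y^0\le1/8. \tag{5}$$

### 4.2 The linear program

Put
$$J=\lceil40000\,\alpha^2M^2K^3\rceil,\qquad\rho=\frac{\alpha}{\sqrt J}\le\frac1{200MK^{3/2}},\qquad\zeta=2^{-M-5}.$$
Let $n\ge40KJ$ and $N=n-(6M-1)J\ge39KJ$.

The vector $x\in\mathbb R^n$ consists of $J$ copies of the variables $\xi$, $J$ copies of a scalar $u$, and $N$ copies of a scalar $\omega$. With $\xi,u,\omega$ denoting the averages over the copies, the constraints are $x\ge0$ and
$$B\xi=b',\qquad J(h^T\xi+u)+N\omega=J(h^T\xi^0+1)+N. \tag{6}$$
The objectives are
$$z_c=Jf,\qquad z_d=-JU,\qquad\text{where } f=y+\zeta u,\quad U=r^T\xi+u .$$

Call this problem $(\hat P)$. Its matrix has full row rank and (R1) holds. Condition (R2) also holds. Indeed, varying $Y_o$ changes only $z_c$, and moving mass from $\sigma_{1,-1}$ to $\sigma_{1,1}$ changes only $z_d$, with $\omega$ restoring (6) in both cases.

Let $x^0$ have copies equal to $\xi^0$, $u=1$ and $\omega=1$. Then $1/x^0$ is the last row of (6) plus a combination of the other rows. So $x^0$ is the analytic center.

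Fix a descent run of radius $\alpha$ on $(\hat P)$. By (1), copies of a variable remain equal. There are at least $J$ of each, so $|w_j^k|\le\rho$ and the run is infinite. Write $f_k,U_k$ for the values of $f,U$ at $x^k$. Again by (1),
$$\delta^k:=X_k^{-1}w^k=\lambda_kc+\mu_kd+A^T\pi^k\qquad\text{with }\lambda_k,\mu_k\ge0 .$$
Define
$$s^k=1/x^0+\sum_{l<k}\delta^l,\qquad a_k=\sum_{l<k}\lambda_l,\qquad\beta_k=\sum_{l<k}\mu_l .$$
The identity $1/x_j^{l+1}=1/x_j^l+\delta_j^l+(w_j^l)^2/x_j^{l+1}$ yields
$$1-x_j^ks_j^k=\sum_{l<k}(w_j^l)^2\,\frac{x_j^k}{x_j^{l+1}}. \tag{7}$$

Let $q_k$ be the coefficient of the last row of (6) in $s^k-a_kc-\beta_kd$. The entries of $s^k$ are:

- $q_kh+a_ke_y-\beta_kr$ on each copy of $\xi$, modulo the row space of $B$;
- $q_k+a_k\zeta-\beta_k$ on each copy of $u$;
- $q_k$ on each copy of $\omega$.

Call the index $k$ *centered* if
$$0.9\le x_j^ks_j^k\le1\ \text{ for all }j,\qquad0.8\le q_k\le1.2,\qquad u^k\le3 .$$
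Index 0 is centered. At a centered index put $\tau_k=\beta_k/q_k$ and $\theta_k=4M\tau_k$; then $\xi^k$ is $(a_k/q_k,\tau_k)$-central. Call a centered index *early* if $\tau_k\le1/2$ and $f_k\ge2^{-M}$.

**Lemma 4.2** *If the indices $0,\dots,k$ are early, then $k\rho\le3M\sqrt K$, the index $k+1$ is centered, and $|\theta_{k+1}-\theta_k|\le1/2$.*

**Proof** We proceed in four steps.

*Step 1: growth of the coordinates.* Let $l\le k$, $p^l=(\xi^l,u^l)$ and $p=(\xi,u)\in Q\times[0,3]$. In the following sums, $j$ runs over one copy of $(\xi,u)$. We have
$$\sum_js_j^lp_j=\sum_js_j^lp_j^l+(q_lh-\beta_lr)^T(\xi-\xi^l)+(q_l-\beta_l)(u-u^l)+a_l\big(f(p)-f_l\big).$$
Since $q_l\le1.2$ and $0\le\beta_l\le q_l/2$, the first three terms total at most $6M+3.6K+3.6\le4K$. The left side is nonnegative, so the choice $p=(\xi^+,0)$ gives
$$a_lf_l\le4K. \tag{8}$$
Since $s_j^l\ge0.9/p_j^l$, we also get
$$\sum_jp_j/p_j^l\le5K\qquad\text{whenever }f(p)\le f_l. \tag{9}$$

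*Step 2: the number of steps.* The identity $\alpha^2=(\delta^l)^T(x^l-x^{l+1})$ reads
$$\rho^2=\lambda_l(f_l-f_{l+1})+\mu_l(U_{l+1}-U_l).$$
Both terms are nonnegative, so $\rho$ is at most the sum of their square roots. By Cauchy–Schwarz,
$$\sum_{l<k}\sqrt{\mu_l(U_{l+1}-U_l)}\le\sqrt{\beta_k(U_k-U_0)}\le\sqrt{0.6(2K+3)}\le\sqrt{2K}.$$

For $l<k$ we have $f_l\le1$ and $f_l\le f_{l+1}/(1-\rho)$. Hence $(a_{l+1}+K)f_l\le6K$ by (8). Moreover, (8) and $f_k\ge2^{-M}$ give
$$\sum_{l<k}\frac{\lambda_l}{a_{l+1}+K}\le\ln\frac{a_k+K}{K}\le\ln(1+2^{M+2})\le M,\qquad\sum_{l<k}\frac{f_l-f_{l+1}}{f_l}\le\ln\frac{f_0}{f_k}\le M .$$
By Cauchy–Schwarz again, $\sum_{l<k}\sqrt{\lambda_l(f_l-f_{l+1})}\le M\sqrt{6K}$. Adding the two estimates proves $k\rho\le3M\sqrt K$.

*Step 3: the next index is centered.* The entry of $s^k$ at $u$ is at least $q_k/2\ge0.4$. So $u^k\le2.5$ and $u^{k+1}\le2.5(1+\rho)\le3$. By (6),
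$$|\omega^l-1|\le(2K+2)J/N\le0.1\qquad\text{for all }l\le k+1 .$$
Together with (9) for $p=p^{k+1}$, this shows that $x_j^{k+1}/x_j^l\le5K$ for every coordinate $j$ and every $l\le k+1$. By (7),
$$0\le1-x_j^{k+1}s_j^{k+1}\le5K(k+1)\rho^2\le20MK^{3/2}\rho\le0.1 .$$
At the coordinate $\omega$ this gives $0.9/1.1\le q_{k+1}\le1/0.9$. Thus $k+1$ is centered.

*Step 4: the change in $\theta$.* Put $\Delta=q_{k+1}-q_k$. This is the entry of $\delta^k$ at $\omega$, so $|\Delta|\le2\rho$.

By (9), the inner product of $\delta^k$ with either point $(\xi^\pm,0)$, taken over one copy, is at most $5K\rho$ in absolute value. The difference of these two inner products is $\Delta\,h^T(\xi^+-\xi^-)-2K\mu_k$. Hence $\mu_k\le7\rho$, and
$$|\theta_{k+1}-\theta_k|=4M\,\frac{|\mu_k-\tau_k\Delta|}{q_{k+1}}\le40M\rho\le\frac12.\qquad\blacksquare$$

**Lemma 4.3** *Every descent run of radius $\alpha$ on $(\hat P)$ has a centered index $T$ with $f_T<2^{-M}$.*

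**Proof** By Lemma 4.2 there is a first index $T$ that is not early, and all indices up to $T$ are centered. Suppose that $f_T\ge2^{-M}$. Then $\theta_T>2M$.

For $j=0,\dots,2M$, let $k_j\le T$ be the first index with $\theta_{k_j}\ge j-1/4$. Since $\theta_0=0$ and the increments are at most $1/2$, we have $|\theta_{k_j}-j|\le1/4$. We claim that
$$f_{k_{2i}}\le2^{-i-2}\qquad\text{for }i=0,\dots,M .$$

For $i=0$ this follows from (5). Assume it for $i-1$, and put $k=k_{2i-1}$ and $k'=k_{2i}$. By descent, $y^k\le f_k\le2^{-i-1}$. Lemma 4.1(a) gives $\Lambda+a_k/q_k\ge2\Lambda\,2^i$.

Since $a_{k'}\ge a_k$ and $q_{k'}\le2q_k$, it follows that $\Lambda+a_{k'}/q_{k'}\ge\Lambda\,2^i$. Lemma 4.1(b) then gives $f_{k'}\le2^{-i-3}+3\zeta\le2^{-i-2}$, proving the claim.

For $i=M$ the claim and descent give $f_T\le2^{-M-2}$, a contradiction. ∎

### 4.3 The main result

**Theorem 4.4** *There is an absolute constant $C$ with the following property. Let $n\ge3$, $\eta\in(0,1/2]$, $\alpha\in(0,1]$ and $L=\ln(n/\eta)$. There is a regular problem with $n$ variables and conflict at most $\eta$ on which every descent run of radius $\alpha$ from the analytic center satisfies*
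$$G_d(x^k)\le C\,\frac{L^2\ln L+\alpha^2L^{11}}{n}\qquad\text{for all }k .$$

**Proof** Let $M$ be the least power of two with $M\ge\max\{32,4L\}$. Then $K=O(L^2\ln L)$ and
$$KJ\le K+40000\,\alpha^2M^2K^4=O(L^2\ln L+\alpha^2L^{11}).$$
If $n<40KJ$, the asserted bound exceeds 1 for a suitable $C$. In that case take a simplex with two generic objectives that have the same minimizer. Otherwise we use $(\hat P)$, and we prove the bound $5KJ/n$ for a small perturbation of it.

*The conflict.* By (6), $U=(r-h)^T\xi-(N/J)\omega+\text{constant}$. The coefficients of $r-h$ are positive at $\sigma_{i,1}$, negative at $\sigma_{i,-1}$ and $y$, and zero elsewhere. So the minimizers of $z_d$ are the feasible points with all $\sigma_{i,1}=1$ and $y=\omega=0$. They have
$$u=u^*:=N/J+1+h^T(\xi^0-\xi^+)\in[\,n/J-3K,\ 2n\,].$$
The minimum of $f$ is 0, attained with $\xi=\xi^+$ and $u=0$. By (5) and $2^{-M/2}\le\eta/n$, every minimizer of $z_d$ therefore has
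$$1-G_c=\zeta u^*/f_0\le\Lambda n\,2^{-M-3}\le\eta/2. \tag{10}$$

*The share.* We have $|U_0-1|\le K$, so
$$\max U-U_0=K+u^*-U_0\ge n/J-4K\ge0.9\,n/J .$$
A feasible point with $f\le2^{-M}$ has $u\le32$, and hence $U-U_0\le3K$. Thus
$$f\le2^{-M}\quad\Longrightarrow\quad G_d<4KJ/n. \tag{11}$$

*Regularity.* Keep $A$ and take generic data $(b^\nu,c^\nu,d^\nu)\to(b,c,d)$. For large $\nu$ these problems are regular. Since $X$ is bounded and has a positive point, the feasible sets, analytic centers and optimal values converge. Cluster points of the minimizers of $(d^\nu)^Tx$ minimize $z_d$. By (10), the conflict is at most $\eta$ for large $\nu$.

Suppose that for infinitely many $\nu$ some descent run of the $\nu$-th problem reaches a share $G_d>5KJ/n$. Pass to a subsequence along which, for each $k$, the weight $t$ used at step $k$ converges (define it arbitrarily after the end of a finite run).

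Step (1) is continuous in $t$, the data and the positive current point, and the descent conditions are closed. By induction on $k$, the runs converge termwise to a descent run of $(\hat P)$. All iterates of that run are positive, so for each fixed $k$ the $\nu$-th run continues past $k$ when $\nu$ is large.

Take $T$ from Lemma 4.3 for the limit run. For large $\nu$, the $\nu$-th run satisfies $(c^\nu)^Tx\le J2^{-M}$ from index $T$ onward. Its share $G_d$ is nondecreasing, so one of these iterates also has $G_d>5KJ/n$. A cluster point of such iterates contradicts (11). ∎

For a regular problem, let $\Gamma^*=\max_X\min\{g_c,g_d\}$ be the best common gain. This is the value of Kalai's egalitarian solution [8], and the min-max step maximizes the corresponding quantity over each ellipsoid.

**Corollary 4.5** *All runs below start at the analytic center.*

*(a) Let $\eta\in(0,1/2]$, $L=\ln(n/\eta)\le\sqrt n$ and $\alpha\le L^{-5}$. In the worst case over regular problems with $n$ variables and conflict at most $\eta$, the supremum of $G_d$ over all descent runs lies between $L^2/(800n)$ and $O(L^2\ln L/n)$.*

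*(b) In the worst case over regular problems with $n$ variables, the fraction of $\Gamma^*$ that the min-max run secures for both objectives lies between*
$$\frac1n\ \text{ and }\ O\Big(\frac{\ln^{11}n}{n}\Big)\qquad\text{for }\alpha=1,$$
*and between*
$$\frac{\ln^2n}{100\,n}\ \text{ and }\ O\Big(\frac{\ln^2n\,\ln\ln n}{n}\Big)\qquad\text{for }\alpha\le(\ln2n)^{-5}.$$

**Proof** Part (a) combines Theorems 3.3 and 4.4. The lower estimates in (b) are Lemma 3.2 with $\kappa=1$ and $\Gamma=\Gamma^*$. For the upper estimates, apply Theorem 4.4 with $\eta=1/2$ and choose units in which $g_c=G_c$ and $g_d=G_d$. Then $\Gamma^*\ge1/2$. ∎

## 5 A small instance

The constants in section 4 are large, but a single turn of the ratchet can be checked by hand. Take $n=1000$, $\alpha=1$ and
$$\begin{array}{ll}\text{minimize}& z_c=\tfrac12x_1+1000x_2\\ \text{minimize}& z_d=-x_1+8x_2\\ \text{subject to}& x_1+\dots+x_{1000}=1000,\quad x\ge0 .\end{array}$$
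Here $x^0=e$. The largest possible gains are $1000.5$ and $1007$, so the units are balanced.

At $x^0$ we have $d_p=d-0.007e$ and $\|d_p\|^2=64.951<c_p^Td_p$. The min-max rule therefore takes $\bar v=d_p$, which gives
$$x_1^1<1.125,\qquad x_2^1<0.00822,\qquad c^Tx^1<8.8 .$$
By descent, all later iterates have $x_1<17.6$, and so $g_d<24.6$. A feasible point with $x_1=662$ and $x_2=0$ has $g_c=669.5$ and $g_d=669$.

The second objective thus receives less than 4% of the best common gain, although the first step was its own steepest descent step. This remains true after a small perturbation that makes the problem regular.

## 6 Concluding remarks

The obstruction comes from requiring efficiency in $(P_k)$ and descent together. Without efficiency, one can walk along the segment from $x^0$ to the minimizer of $z_d$, improving both objectives throughout. Without descent, one can always take $t=0$. For $\alpha=1$ this is Dikin's algorithm for $z_d$, which converges to that minimizer on nondegenerate problems [14].

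The construction also bears on the stopping test of [11], which halts when some coordinate falls below a tolerance. Lemmas 4.2 and 4.3 remain valid with $\zeta=0$. The two objectives of $(\hat P)$, which need not be regular, then have a common minimizer. For $\alpha=1$, large $n$ and $n^{1/12}\le M<2n^{1/12}$, every descent run reaches $y<2^{-M}$ with $u\le3$. So the test with tolerance $2^{-n^{1/12}}$ fires while $G_d=O(n^{-1/12})$.

We do not know whether the factor $\ln L$ is necessary, nor the exact power of the logarithm for $\alpha=1$. Our results also do not cover steps that go a fixed fraction of the way to the boundary. For those, convergence to an optimum can fail on degenerate problems even with one objective [10].
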